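# Variance Inflation or Seed Noise? A Central Limit Theorem for Repeated Cross-Fitting of the Augmented IPW Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fit augmented inverse probability weighting (AIPW) is a standard way to estimate an average treatment effect. Jiang, Mukherjee, Sen and Sur showed that its variance far exceeds the classical value when the number of covariates is proportional to the sample size. We ask how much of this inflation comes from the data, and how much from the random seed that splits them. In their model, we find the joint limit law of the estimates produced by different seeds, with explicit formulas for both variance components. Whenever the variance diverges at a fixed signal strength, the seed's share tends to one. Taking the median over seeds removes that share. With no signal and dimension ratio 0.07, this eliminates about 94% of the inflation.

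## 1. Introduction

Estimating an average treatment effect (ATE) from observational data requires adjustment for confounders, and modern studies record many of them. Cross-fit AIPW splits the sample at random, fits the propensity score and the outcome regressions on some folds, and evaluates them on another.

Jiang, Mukherjee, Sen and Sur [1] studied this estimator when $p/n\to\kappa>0$, without sparsity. They proved a central limit theorem (CLT) with a greatly inflated variance. In their opening example, with $n=10000$ and $p=700$, the standard deviation on the $\sqrt n$ scale is about 5.5, against a classical value of 2.06.

This variance has two sources: the data, and the seed that determines the partition. In classical theory the seed is asymptotically irrelevant [2, Section 3.4]. That conclusion relies on consistent nuisance estimates, which are unavailable here. We therefore ask:

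*How much of the variance inflation would remain if the seed were averaged out?*

### 1.1. Contributions

1. We prove a joint CLT across seeds, with explicit data and seed variances (Theorem 3.1). The seed variance is positive for every feasible $\kappa>0$.
2. We prove a CLT conditional on the data, and a CLT for the median over any diverging number of seeds (Theorem 3.2).
3. We show that sufficiently large inflation is always mostly seed noise, uniformly in $\kappa$ and the ridge penalty (Theorem 3.3).
4. We identify the best penalty once the seed is removed (Corollary 3.4). We also show that no advance choice of $B$ partitions removes seed noise faster than order $1/B$ (Theorem 3.5).

**Organization.** Section 2 gives the setup and background, and Section 3 states the results. Section 4 develops the tools, Section 5 completes the proofs, and Section 6 discusses limitations.

## 2. Setup

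We use the model of [1], with covariates rescaled to unit variance. Let $\sigma(u)=1/(1+e^{-u})$. We observe $n$ i.i.d. samples with

$$X_i\sim N(0,I_p),\qquad A_i\mid X_i\sim \mathrm{Ber}(\sigma(X_i^\top\beta)),\qquad Y_i=\alpha_{A_i}+X_i^\top\beta_{A_i}+\sigma_{A_i}\varepsilon_i .$$

The $\varepsilon_i$ are standard normal and independent of everything else, and $\sigma_0,\sigma_1>0$. We assume $p/n\to\kappa>0$, $\|\beta\|\to\gamma$ and $\|\beta_1-\beta_0\|\to\rho$. The ATE is $\tau=\alpha_1-\alpha_0$. Write $\nu=\sigma_0^2+\sigma_1^2$.

A *partition* divides the sample into three equal folds. For each ordering $\omega=(a,b,c)$ of its folds:

1. Let $\hat\beta_a$ minimize $\frac3n\sum_{i\in a}\{\log(1+e^{X_i^\top v})-A_iX_i^\top v\}+\frac\lambda2\|v\|^2$ over $v$.
2. On fold $b$, fit $\hat m_0,\hat m_1$ by least squares with an intercept in each arm.
3. With $w(u)=1+e^{-u}$, compute

$$\hat\tau_\omega=\frac3n\sum_{i\in c}\Big[(\hat m_1-\hat m_0)(X_i)+A_iw(X_i^\top\hat\beta_a)\{Y_i-\hat m_1(X_i)\}-(1-A_i)w(-X_i^\top\hat\beta_a)\{Y_i-\hat m_0(X_i)\}\Big].$$

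The cross-fit estimator is the average over the six orderings. It is set to zero if a fit does not exist. Let $\hat\tau^{(1)},\hat\tau^{(2)},\dots$ be the cross-fit estimators computed **on the same data** from independent uniformly random partitions.

Call $(\kappa,\lambda)$ *feasible* if either $\lambda>0$ and $\kappa<1/6$, or $\lambda=0$ and $3\kappa<\kappa_{\rm MLE}(\gamma)$. Here $\kappa_{\rm MLE}(\gamma)\le1/2$ is the existence threshold for the logistic maximum likelihood estimator [3]. We assume feasibility throughout.

### 2.1. Background

**Proportional asymptotics.** The closest result is the CLT for one partition in [1]. Yadlowsky [4] compares regression adjustment and AIPW in this regime. Averaging over subsamples has been analyzed for least squares [5] and for logistic regression [6, 7]. In particular, equation (2) below is the overlap equation of Bellec and Koriyama [7], with a ridge penalty allowed. Those results concern one type of fit at a time. Here the least squares fold of one partition overlaps the logistic and evaluation folds of another, so all the fits must be tracked together.

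**Repeated splitting.** Mean and median aggregation were proposed in [2] as finite-sample adjustments. Seed dependence has been documented empirically [8, 9]. There are methods for stabilizing or calibrating split-sample statistics [10, 11, 12], and general CLTs for such statistics [13]. The variance of cross-validated prediction error is studied in [14, 15]. We know of no earlier determination of the seed's share of the AIPW variance in proportional dimension.

## 3. Main results

Let $Z\sim N(0,1)$ and $A\mid Z\sim\mathrm{Ber}(\sigma(\gamma Z))$. Let $G\sim N(0,s^2)$ be independent of them, and put $U=\mu Z+G$. Define $\psi=\psi(A,u)$ as the unique solution of

$$\psi=\chi\{A-\sigma(u+\psi)\}.$$

Its derivative in $u$ is $\psi'=-\chi\sigma'(u+\psi)/\{1+\chi\sigma'(u+\psi)\}\in(-1,0)$. The constants $\mu\in\mathbb R$ and $s,\chi>0$ solve the usual equations for logistic regression [16, 17], with $\psi$ evaluated at $(A,U)$:

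$$\mathbb E\psi^2=3\kappa s^2,\qquad \mathbb E\psi'=\lambda\chi-3\kappa,\qquad \mathbb E[Z\psi]=\lambda\chi\mu. \tag{1}$$

For $\lambda=0$, a solution exists if and only if $3\kappa<\kappa_{\rm MLE}(\gamma)$ [18, Theorem 2.7]. For $\lambda>0$, existence is checked in Section 4.1. Fix a solution.

Define the *balanced weight*

$$\varphi(G)=A\{w(\mu Z+G)+l(Z)+\theta G\},$$

where the affine function $l$ and the scalar $\theta$ are uniquely determined by

$$\mathbb E\varphi=1,\qquad \mathbb E[Z\varphi]=\mathbb E[G\varphi]=0 .$$

Write $\mathbb E_t$ for expectation when $(G,G')$ is a centered Gaussian pair, independent of $(Z,A)$, with variances $s^2$ and covariance $t$. Put $U'=\mu Z+G'$ and

$$K(t)=\mathbb E_t[\varphi(G)\varphi(G')],\qquad \Psi(t)=\mathbb E_t[\psi(A,U)\psi(A,U')].$$

Let $q\in(0,s^2/3]$ be the unique solution of

$$9\kappa q=\Psi(q). \tag{2}$$

Finally, with $x=1-Aw(U)$ and $C_0=\mathbb E_0[x\,\psi(A,U')]$, set

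$$D=\mathbb Ex^2+2\mathbb E[A\,l(Z)^2]+\tfrac12\theta^2s^2+2\theta C_0 .$$

**Theorem 3.1 (Joint CLT across seeds).** *Define*

$$\boxed{\;f_{\rm data}=\frac{K(q)-2\kappa}{1-2\kappa},\qquad f_{\rm cf}=\frac{K(0)+K(s^2)}2+\frac{3\kappa D}{1-6\kappa}\;}$$

*and let $\sigma_{\rm data}^2=\nu f_{\rm data}+\rho^2$ and $\sigma^2_{\rm seed}=\nu(f_{\rm cf}-f_{\rm data})$. For every fixed $B$,*

$$\big(\sqrt n(\hat\tau^{(j)}-\tau)\big)_{j\le B}\ \xrightarrow{d}\ \big(\sigma_{\rm data}N_0+\sigma_{\rm seed}N_j\big)_{j\le B},$$

*where $N_0,\dots,N_B$ are independent standard normals. Moreover,*

$$f_{\rm cf}-f_{\rm data}\ \ge\ \Delta:=\frac{K(0)+K(s^2)}2-K(q)\ >\ 0 .$$

The case $B=1$ is the CLT of [1] for equal folds. The new content is the joint law and the decomposition of their variance. Apart from the strict inequality, the proof applies to every continuous $w$ of at most exponential growth, including trimmed weights.

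The mean over $B$ seeds thus has limiting variance $\sigma_{\rm data}^2+\sigma^2_{\rm seed}/B$. For the median, $B$ may grow at any rate.

**Theorem 3.2 (Conditional CLT and the median).** *Let $\tau_n^\circ$ be a median of $\hat\tau^{(1)}$ given the data, and let $\Phi$ be the standard normal distribution function. Then*

$$\sup_y\Big|\mathbb P\big(\sqrt n(\hat\tau^{(1)}-\tau_n^\circ)\le y\mid\text{data}\big)-\Phi(y/\sigma_{\rm seed})\Big|\xrightarrow{p}0 .$$

*For any $B_n\to\infty$, the median $\hat\tau_{\rm med}$ of $\hat\tau^{(1)},\dots,\hat\tau^{(B_n)}$ satisfies*

$$\sqrt n(\hat\tau_{\rm med}-\tau_n^\circ)\xrightarrow{p}0,\qquad \sqrt n(\hat\tau_{\rm med}-\tau)\xrightarrow{d}N(0,\sigma^2_{\rm data}).$$

*The variance $\sigma^2_{\rm data}$ is consistently estimated from two partitions by (12) below.*

In particular, a search over any diverging number of seeds finds significant effects of both signs with probability tending to one. This happens even if each run uses its correct standard error.

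### 3.1. Upshot 1: Large inflation is seed noise

**Theorem 3.3.** *For each $\gamma$ there are $c,\epsilon>0$ such that, for all feasible $(\kappa,\lambda)$,*

$$f_{\rm cf}\ge c\,f_{\rm data}^{\,1+\epsilon}.$$

*Hence, for fixed $\gamma,\nu,\rho$, the limiting correlation between two seeds tends to zero along every feasible sequence with $f_{\rm cf}\to\infty$. This divergence occurs at both boundaries:*

1. *for $\lambda=0$, as $3\kappa\uparrow\kappa_{\rm MLE}(\gamma)$;*
2. *for fixed $\lambda>0$, as $\kappa\uparrow1/6$, in which case $f_{\rm data}$ stays bounded.*

Near either boundary, two analysts with the same data and the same code therefore report nearly independent estimates.

An explicit formula for $K$ shows why. Let $f_*=2/(1-4\mathbb E[AZ]^2)$ and $M_j=\mathbb E[Ae^{-j\mu Z}]$. Let $M_*$ be the squared $L^2$ norm of the projection of $Ae^{-\mu Z}$ onto $\mathrm{span}(A,AZ)$. Then

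$$K(t)=f_*+e^{s^2}\big(M_2e^t-2M_1^2t-M_*\big),\qquad 0\le t\le s^2. \tag{3}$$

Thus $f_{\rm cf}$ contains $e^{2s^2}$, whereas $f_{\rm data}$ contains at most $e^{4s^2/3}$. Averaging over seeds also replaces the least squares factor $(1-6\kappa)^{-1}$ by $(1-2\kappa)^{-1}$.

The effect is already large well inside the feasible region. Take $\kappa=0.07$, as in [1], with $\gamma=\rho=\lambda=0$ and $\sigma_0=\sigma_1=1$. Then $\mu=0$, and with $k=e^{s^2/2}$,

$$K(t)=2+\tfrac12k^2(e^t-1-t),\qquad D=\tfrac12(1+k^4)+(k-1)^2+\tfrac12k^2s^2-k(1+k)\mathbb E|\psi| .$$

Quadrature in (1) and (2) gives $s^2\approx1.78$, $\chi\approx1.38$, $\mathbb E|\psi|\approx0.54$ and $q\approx0.50$. The table gives approximate values of the limit formulas; it is not a simulation.

| | Variance factor $f$ | Standard deviation $\sqrt{2f}$ |
|---|---|---|
| Classical formula | 2 | 2.0 |
| One seed | 14 | 5.3 |
| Mean of 10 seeds | 3.8 | 2.8 |
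| Median of many seeds | 2.7 | 2.3 |

The first two standard deviations are close to the values 2.06 and 5.5 reported in [1] at their own signal strengths. In our example, about 94% of the excess over the classical variance is seed noise.

### 3.2. Upshot 2: Effects of regularization

**Corollary 3.4.** *Full-sample least squares regression adjustment has limiting variance $\nu f_{\rm LS}+\rho^2$, where $f_{\rm LS}=(f_*-2\kappa)/(1-2\kappa)$. For every feasible $\lambda$ we have $f_{\rm data}>f_{\rm LS}$, and $f_{\rm data}\to f_{\rm LS}$ as $\lambda\to\infty$.*

The choice of $\lambda$ was raised in [1]. In this model, where the outcome regression is correct, any variance advantage of a finite penalty over $\lambda=\infty$ comes entirely from the seed term.

### 3.3. Upshot 3: Designed partitions do not remove the noise

One might hope that a few carefully chosen partitions would cancel each other's errors.

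**Theorem 3.5.** *Fix $B$. Take any $B$ deterministic partitions for which the proportion of units with each combination of fold labels converges. The mean of their cross-fit estimators, centered at $\tau$ and scaled by $\sqrt n$, is asymptotically normal with variance at least*

$$\sigma^2_{\rm data}+\nu\Delta/B .$$

Independent seeds therefore attain the optimal order in $B$.

## 4. The theoretical workhorses

### 4.1. Scalar facts

For $\lambda>0$, consider the continuous map

$$(\mu,s,\chi)\mapsto\left(\frac{\mathbb E[Z\psi]}{\lambda\chi},\ \sqrt{\frac{\mathbb E\psi^2}{3\kappa}},\ \frac{3\kappa}{\lambda-\mathbb E\psi'/\chi}\right).$$

Since $0<|\psi|<\chi$ and $0<-\psi'\le\chi/4$, it preserves the box

$$|\mu|\le\frac1\lambda,\qquad 0\le s\le\frac{\sqrt{3\kappa}}\lambda,\qquad \frac{3\kappa}{\lambda+1/4}\le\chi\le\frac{3\kappa}\lambda . \tag{4}$$

Brouwer's theorem gives a solution of (1), necessarily with $s>0$. The same bounds show that every solution lies in (4).

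By Hermite expansion in $G$, both $K$ and $\Psi$ are power series on $[-s^2,s^2]$ with nonnegative coefficients. Also $\Psi(s^2)=3\kappa s^2$, and

$$|\Psi'|\le\mathbb E(\psi')^2<\mathbb E|\psi'|\le3\kappa. \tag{5}$$

For $\pi\in[0,1/3]$, the map $t\mapsto\pi\Psi(t)/\kappa$ is therefore a contraction of $[-s^2,s^2]$. Call its fixed point $Q(\pi)$.

Every iterate started at zero is nonnegative, nondecreasing and convex in $\pi$, so $Q$ has these properties too. We have $Q(0)=0$ and $Q(1/3)=s^2$, which gives $q=Q(1/9)\le s^2/3$. Finally, $\psi$ has the sign of $2A-1$, so $\Psi(0)>0$ and $q>0$.

### 4.2. Reduction to weight vectors

Rotate coordinates so that $\beta$ is a nonnegative multiple of the first basis vector. The design matrix is then $X=(Z,H)$, where $H$ is an $n\times(p-1)$ standard Gaussian matrix independent of $(Z,A)$. We use $Z$, $A$ and the fold indicators $1_a$ both for $n$-vectors and for their scalar counterparts. Products of vectors are entrywise.

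Let $\tilde X=(1,X)$ and $\tilde X_b=\mathrm{diag}(1_bA)\tilde X$. By the least squares formula, the treated-arm part of $\hat\tau_\omega$ equals $W_\omega^\top Y/n$, where

$$W_\omega=3\cdot1_cA\,w(X\hat\beta_a)+\tilde X_b\xi,\qquad \xi\text{ is determined by }\ \tilde X^\top(3\cdot1_c-W_\omega)=0. \tag{6}$$

Let $W^{(j)}$ be the average of the six vectors $W_\omega$ for partition $j$, and let $V^{(j)}$ be its control-arm analogue. The balance equation in (6) gives

$$\sqrt n(\hat\tau^{(j)}-\tau)=\frac1{\sqrt n}\sum_iX_i^\top(\beta_1-\beta_0)+\frac1{\sqrt n}\big(\sigma_1W^{(j)}-\sigma_0V^{(j)}\big)^\top\varepsilon. \tag{7}$$

The weights do not depend on $\varepsilon$, and the two arms have disjoint supports. The map $(X,A)\mapsto(-X,1-A)$ preserves the law of $(X,A)$ and exchanges $W$ with $V$. It therefore suffices to find the inner products of the vectors $W^{(j)}$.

**Lemma 4.1.** *With probability tending to one, $\|\tilde X\|_{\rm op}\le C\sqrt n$ and $\tilde X_b^\top\tilde X_b\succeq cnI$. For each fixed $L$, with probability tending to one, the logistic objective is $c_L$-strongly convex on $\{\|v\|\le L\}$. The constants are positive and do not depend on $n$.*

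*Proof.* For an $N\times d$ standard Gaussian matrix with $N\ge d$, all singular values lie in $[\sqrt N-\sqrt d-t,\sqrt N+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$. This gives the norm bound.

Fold $b$ contains $N=n/6+o_p(n)$ treated units. The Gram matrix of their columns $(1,Z)$, divided by $n$, has a positive definite limit. Given $(Z,A)$, projecting the other columns off these two gives an $(N-2)\times(p-1)$ standard Gaussian matrix. Since $\kappa<1/6$, the Schur complement is at least $cnI$. Block inversion and the norm bound give the second claim.

For the last claim we follow [19]. For small $\delta>0$, a union bound shows that every submatrix obtained by deleting at most $\delta n$ rows from fold $a$ has Gram matrix at least $cnI$. If $\|v\|\le L$, at most $\delta n$ rows have $|X_i^\top v|>CL/\sqrt\delta$. The Hessian is therefore at least $3c\,\sigma'(CL/\sqrt\delta)I$. ∎

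### 4.3. One message passing iteration for all the fits

We use approximate message passing as a proof device, as in [16, 20]. The following is a special case of matrix-valued state evolution; see [21] and [22, Theorem 1 and Section 3.3].

**State evolution.** Let $H$ be an $n\times d$ standard Gaussian matrix with $d/n\to\kappa$. Let $\zeta_1,\dots,\zeta_n$ be independent of $H$, with empirical law converging in probability, in Wasserstein-2 distance, to the law of $\zeta$. Let $h(g,\zeta)\in\mathbb R^m$ be Lipschitz, and continuously differentiable in $g\in\mathbb R^m$.

Independently draw $u^0\in\mathbb R^{d\times m}$ with i.i.d. $N(0,s^2/d)$ entries, and put $g^0=Hu^0$. With $h^t=h(g^t,\zeta)$ applied by rows, iterate

$$u^{t+1}=H^\top h^t/n-u^tJ_t^\top,\qquad g^{t+1}=Hu^{t+1}-\kappa h^t,\qquad J_t=\mathbb E\,\partial_gh(\Gamma^t,\zeta). \tag{8}$$

Here $(\Gamma^t)$ is a centered Gaussian sequence independent of $\zeta$. Its first term $\Gamma^0\sim N(0,s^2I_m)$ is independent of the others, and

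$$\mathbb E[\Gamma^{t+1}(\Gamma^{r+1})^\top]=\kappa\,\mathbb E[h(\Gamma^t,\zeta)h(\Gamma^r,\zeta)^\top].$$

For fixed $t$, the empirical law of the rows of $(g^0,\dots,g^t,\zeta)$ then converges in the same sense to that of $(\Gamma^0,\dots,\Gamma^t,\zeta)$. Also $(u^t)^\top u^r\xrightarrow{p}\mathbb E[\Gamma^t(\Gamma^r)^\top]$.

**Proposition 4.2.** *Suppose $w$ is bounded with a bounded continuous derivative. Take finitely many partitions, independent of the data, whose joint label frequencies converge in probability to constants. Draw indicators $(1_a)$ from the limiting frequencies, independently of $(Z,A)$.*

*There is a centered Gaussian family $(G_a,R_\omega)$, indexed by all folds and orderings and independent of $\zeta=(Z,A,(1_a))$, with the following properties. For $\omega=(a,b,c)$ put*

$$\mathsf W_\omega=3\cdot1_cA\,w(\mu Z+G_a)+3\cdot1_bA\{l(Z)+\theta G_a+2R_\omega\},$$

$$h_a=1_a\,\psi(A,\mu Z+G_a)/\kappa,\qquad h_\omega=3\cdot1_c-\mathsf W_\omega .$$

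1. *The covariance matrix of $(G_a,R_\omega)$ is $\kappa$ times the second-moment matrix of $(h_a,h_\omega)$, and $\operatorname{Var}G_a=s^2$.*
2. *All fits exist with probability tending to one, and $\|\hat\beta_a\|^2\xrightarrow{p}\mu^2+s^2$.*
3. *For all $\omega,\omega'$, we have $W_\omega^\top W_{\omega'}/n\xrightarrow{p}\mathbb E[\mathsf W_\omega\mathsf W_{\omega'}]$.*

*Proof.* Run (8) with $h=(h_a,h_\omega)$, viewed as a function of the coordinates $(G_a,R_\omega)$.

*Step 1: The iteration converges.* The first equation in (1) gives $\operatorname{Var}\Gamma_a^t=s^2$ for all $t$, by induction. Let $\vartheta=\mathbb E(\psi')^2/(3\kappa)<1$. By (5), for $t\ge1$,

$$\|\Gamma_a^{t+1}-\Gamma_a^t\|_{L^2}^2=\frac2{3\kappa}\big\{\Psi(s^2)-\Psi(\mathbb E[\Gamma_a^t\Gamma_a^{t-1}])\big\}\le\vartheta\,\|\Gamma_a^t-\Gamma_a^{t-1}\|_{L^2}^2 .$$

Since $\mathbb E[1_bA]=1/6$ and $w$ is Lipschitz,

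$$\|\Gamma_\omega^{t+1}-\Gamma_\omega^t\|_{L^2}\le\sqrt{6\kappa}\,\|\Gamma_\omega^t-\Gamma_\omega^{t-1}\|_{L^2}+C\|\Gamma_a^t-\Gamma_a^{t-1}\|_{L^2}.$$

As $6\kappa<1$, the increments are summable. The $L^2$ limit of $\Gamma^t$ is the family $(G_a,R_\omega)$, and it satisfies claim 1.

Write $y^t\approx z^t$ if their distance tends to zero in probability as $n\to\infty$ and then $t\to\infty$. For $n$-vectors, the distance is divided by $\sqrt n$. State evolution gives

$$u^{t+1}\approx u^t,\qquad g^{t+1}\approx g^t,\qquad Hu^t\approx g^t+\kappa h^t. \tag{9}$$

The matrix $J_t$ is diagonal. Indeed, by Gaussian integration by parts,

$$\mathbb E[\partial h_\omega/\partial G_a]=-\mathbb E[\partial\varphi/\partial G]=-\mathbb E[G\varphi]/s^2=0 .$$

Its diagonal entries are $\lambda\chi/(3\kappa)-1$ for folds and $-1$ for orderings. Hence (8) and (9) yield

$$H^\top h_a^t/n\approx\frac{\lambda\chi}{3\kappa}u_a^t,\qquad H^\top h^t_\omega/n\approx0. \tag{10}$$

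*Step 2: The logistic fits.* Put $v^t=(\mu,u_a^t)$. By (9), $Xv^t\approx\mu Z+g_a^t+\kappa h_a^t$. The definition of $\psi$ then gives

$$1_a\{A-\sigma(Xv^t)\}\approx\kappa h_a^t/\chi .$$

The gradient of the logistic objective at $v^t$ is thus $\approx\lambda v^t-(3\kappa/\chi)X^\top h_a^t/n$. Its first coordinate is $\approx0$ by the third equation in (1). The remaining block is $\approx0$ by (10).

Since $\|v^t\|^2\xrightarrow{p}\mu^2+s^2$, Lemma 4.1 gives $c$-strong convexity on the unit ball around $v^t$, with $c$ independent of $t$. A convex function with this property and gradient norm $\delta<c/2$ at $v^t$ has a unique minimizer, within $2\delta/c$ of $v^t$. So $\hat\beta_a\approx v^t$, which together with Lemma 4.1 proves claim 2. Outside fold $a$ we also get $X\hat\beta_a\approx\mu Z+g_a^t$.

*Step 3: The least squares fits.* Put $W^t=3\cdot1_c-h_\omega^t$. On fold $b$ we have $h_a^t=0$ and $h_\omega^t=-W^t$. There, (9) gives $g_a^t\approx Hu_a^t$ and $g_\omega^t\approx Hu_\omega^t+\kappa W^t$. Substituting into the definition of $W^t$,

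$$(1-6\kappa)1_bW^t\approx3\cdot1_bA\{l(Z)+H(\theta u_a^t+2u_\omega^t)\}.$$

The right side lies in the column space of $\tilde X_b$. Together with Step 2, this gives

$$W^t\approx3\cdot1_cA\,w(X\hat\beta_a)+\tilde X_b\xi^t$$

for some $\xi^t$.

Next, $\tilde X^\top(3\cdot1_c-W^t)/n\approx0$. For the columns $1$ and $Z$ this follows from $\mathbb E\varphi=1$ and $\mathbb E[Z\varphi]=0$. For the block $H$ it is (10).

Comparing with (6) gives $\tilde X_b^\top\tilde X_b(\xi-\xi^t)/n\approx0$. Lemma 4.1 now yields $W_\omega\approx W^t$, and state evolution proves claim 3. ∎

## 5. Proofs of the main results

### 5.1. The limiting inner products

First take $w$ as in Proposition 4.2. For one partition, let $\mathsf W$ be the average of its six variables $\mathsf W_\omega$. If $a,c$ are the two folds other than $b$, put $R_b=R_{(a,b,c)}+R_{(c,b,a)}$. Collecting terms gives

$$\mathsf W=\mathsf P+\mathsf O,\qquad \mathsf P=\frac12\sum_a(1-1_a)\varphi(G_a),\qquad \mathsf O=A\sum_b1_bR_b .$$

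In particular $\mathbb E\mathsf W=1$.

Use primes for a second partition, possibly the same one. For any member $N$ of the Gaussian family,

$$\mathbb E[\varphi(G_a)AN]=\operatorname{Cov}(G_a,N)\,\mathbb E[G\varphi]/s^2=0 .$$

The labels are independent of everything else, so $\mathbb E[\mathsf P\mathsf O']=0$.

Let $\pi_{aa'}=\mathbb E[1_a1_{a'}]$. By Proposition 4.2, $t=\operatorname{Cov}(G_a,G_{a'})$ solves $t=\pi_{aa'}\Psi(t)/\kappa$, so it equals $Q(\pi_{aa'})$. Therefore

$$\mathbb E[\mathsf P\mathsf P']=\frac14\sum_{a,a'}\Big(\frac13+\pi_{aa'}\Big)K\big(Q(\pi_{aa'})\big). \tag{11}$$

**Independent partitions.** Here every $\pi_{aa'}$ equals $1/9$, so (11) equals $K(q)$. Since $\sum_\omega h_\omega=6(1-\mathsf W)$,

$$\mathbb E[\mathsf O\mathsf O']=\frac1{18}\operatorname{Cov}\Big(\sum_\omega R_\omega,\sum_{\omega'}R_{\omega'}\Big)=2\kappa\,\mathbb E[(1-\mathsf W)(1-\mathsf W')].$$

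Thus

$$\mathbb E[\mathsf W\mathsf W']=K(q)+2\kappa\big(\mathbb E[\mathsf W\mathsf W']-1\big),$$

which gives $\mathbb E[\mathsf W\mathsf W']=f_{\rm data}$.

**The same partition.** The three variables $G_a$ are independent, and (11) equals $\{K(0)+K(s^2)\}/2$. With $x_a=1-Aw(\mu Z+G_a)$,

$$h_{(a,b,c)}+h_{(c,b,a)}=3\big[1_cx_a+1_ax_c-1_bA\{2l(Z)+\theta(G_a+G_c)+2R_b\}\big].$$

Multiplying by $\kappa h_a$ and taking expectations gives $\operatorname{Cov}(G_a,R_b)=C_0$. The same holds for $G_c$. Squaring instead gives

$$\operatorname{Var}R_b=3\kappa\big\{2\mathbb Ex^2+4\mathbb E[Al(Z)^2]+\theta^2s^2+4\theta C_0+2\operatorname{Var}R_b\big\}=6\kappa(D+\operatorname{Var}R_b).$$

Hence $\mathbb E\mathsf O^2=\frac12\operatorname{Var}R_b=3\kappa D/(1-6\kappa)$, and $\mathbb E\mathsf W^2=f_{\rm cf}$. By Cauchy–Schwarz, $\mathbb E[\mathsf O\mathsf O']\le\mathbb E\mathsf O^2$, so $f_{\rm cf}-f_{\rm data}\ge\Delta$.

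**Unbounded weights.** Now let $w$ be continuous with at most exponential growth. Choose a smooth compactly supported $\tilde w$ with $\mathbb E(w-\tilde w)(U)^2\le\delta^2$.

Given fold $a$, the values $X_i^\top\hat\beta_a$ for $i\in c$ are i.i.d. $N(0,\|\hat\beta_a\|^2)$. By claim 2 of Proposition 4.2 and Chebyshev's inequality, the average of $(w-\tilde w)^2$ over them is at most $\delta^2+o_p(1)$. By (6) and Lemma 4.1, replacing $w$ with $\tilde w$ changes $W_\omega/\sqrt n$ by at most $C\delta+o_p(1)$ in norm, with $C$ independent of $\delta$.

Let $\delta\downarrow0$. All normalized inner products then converge for $w$, and their limits are the limits of those for $\tilde w$. The quantities $l,\theta,K,D$ are continuous in $w(U)\in L^2$, so the formulas and inequalities above persist.

### 5.2. Proof of (3) and Theorem 3.1

Write $G=\bar G+\tilde G$ with independent Gaussian summands and $\operatorname{Var}\bar G=t$. Then $K(t)=\mathbb E\bar\varphi^2$, where $\bar\varphi=\mathbb E[\varphi\mid Z,A,\bar G]$.

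Let $\varphi_*\in\mathrm{span}(A,AZ)$ satisfy $\mathbb E\varphi_*=1$ and $\mathbb E[Z\varphi_*]=0$. Since $\mathbb EA=\mathbb E[AZ^2]=1/2$, we have $\mathbb E\varphi_*^2=f_*$.

By the conditions defining $\varphi$, the difference $\bar\varphi-\varphi_*$ is orthogonal to $\mathrm{span}(A,AZ,A\bar G)$. It is therefore the residual of

$$Ae^{-\mu Z-\bar G+(s^2-t)/2}$$

after projection on that span. This variable has squared norm $M_2e^{s^2+t}$, and its projection has squared norm $e^{s^2}(M_*+2M_1^2t)$. This proves (3).

By (3), $K$ is strictly convex and hence not constant. It is also nondecreasing, and $q\le s^2/3$. Thus

$$\Delta\ge\{K(s^2)-K(0)\}/6>0 .$$

Finally, condition on $X$, $A$ and the partitions. The second terms in (7) are jointly Gaussian. By Section 5.1, their variances converge in probability to $\nu f_{\rm cf}$, and their covariances to $\nu f_{\rm data}$. The first term in (7) is a function of $X$, is common to all $j$, and converges in law to $N(0,\rho^2)$. Taking conditional characteristic functions and using bounded convergence proves the theorem. ∎

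### 5.3. Proof of Theorem 3.2

Let $F_n(y)=\mathbb P(\sqrt n(\hat\tau^{(1)}-\tau)\le y\mid\text{data})$. The estimates are i.i.d. given the data. Theorem 3.1 therefore gives, for all $B$ and $y_1,\dots,y_B$,

$$\mathbb E\prod_jF_n(y_j)\to\mathbb E\prod_jF(y_j),\qquad F(y)=\Phi\Big(\frac{y-\sigma_{\rm data}N_0}{\sigma_{\rm seed}}\Big).$$

These variables are bounded, so $(F_n(y))_{y\in\mathbb Q}$ converges in law to $(F(y))_{y\in\mathbb Q}$. On a Skorokhod representation the convergence is almost sure. It is then uniform in $y$, because $F$ is a continuous distribution function.

Since $F$ is strictly increasing, the medians of $F_n$ converge to $\sigma_{\rm data}N_0$. This proves the conditional CLT, and shows that $\sqrt n(\tau_n^\circ-\tau)\xrightarrow{d}N(0,\sigma^2_{\rm data})$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, applied given the data, the empirical distribution function of the $B_n$ rescaled estimates is uniformly within $o_p(1)$ of $F_n$. Both claims about $\hat\tau_{\rm med}$ follow.

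For variance estimation, fit full-sample least squares in each arm $k\in\{0,1\}$. Let $\tilde\beta_k$ be the slope, $\hat\sigma_k^2$ the unbiased residual variance, and $S_k$ the slope block of the inverse Gram matrix. Set

$$\hat\sigma^2_{\rm data}=\frac{\hat\sigma_1^2\,W^{(1)\top}W^{(2)}+\hat\sigma_0^2\,V^{(1)\top}V^{(2)}}n+\|\tilde\beta_1-\tilde\beta_0\|^2-\sum_k\hat\sigma_k^2\operatorname{tr}S_k. \tag{12}$$

Since $\hat\sigma_k^2\xrightarrow{p}\sigma_k^2$, the fraction converges to $\nu f_{\rm data}$. Given $(X,A)$, the vector $\tilde\beta_1-\tilde\beta_0$ is Gaussian with mean $\beta_1-\beta_0$ and covariance $\sum_k\sigma_k^2S_k$. This covariance has operator norm $O_p(1/n)$ by Lemma 4.1. The squared norm thus has conditional variance $O_p(1/n)$, and the rest of (12) converges to $\rho^2$. ∎

### 5.4. Proof of Theorem 3.3

Constants in this proof depend only on $\gamma$.

*A bound on $\mu$.* Let $\ell(u)=\log(1+e^u)-Au$ and $T=U+\psi$, so that $\ell'(T)=-\psi/\chi$. By (1) and integration by parts,

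$$\mathbb E[T\psi]=\mu\mathbb E[Z\psi]+s^2\mathbb E\psi'+\mathbb E\psi^2=\lambda\chi(\mu^2+s^2)\ge0 .$$

Convexity gives $\mathbb E\ell(T)\le\ell(0)=\log2$. The loss is 1-Lipschitz and satisfies $\ell(u)\ge((1-2A)u)_+$. Hence

$$|\mu|\,\mathbb E[|Z|\sigma(-\gamma|Z|)]\le\mathbb E\ell(\mu Z)\le\log2+\mathbb E|G|+\mathbb E|\psi|\le\log2+2s .$$

It follows that $|\mu|\le C(1+s)$, and so

$$\mathbb P(A=1,Z<0)\le M_2\le e^{2\mu^2}\le Ce^{Cs^2}.$$

*The power inequality.* Both $2M_1^2$ and $M_*$ are at most $M_2$. So (3) gives

$$f_*+M_2e^{s^2}(e^t-1-t)\le K(t)\le f_*+M_2e^{s^2+t}. \tag{13}$$

Using $q\le s^2/3$ and $\kappa<1/6$,

$$f_{\rm data}\le CM_2e^{4s^2/3}\le Ce^{Cs^2}.$$

If $s\le2$, then $f_{\rm data}$ is bounded, and $f_{\rm cf}\ge f_{\rm data}$ suffices. If $s>2$, then for small enough $c,\epsilon>0$,

$$f_{\rm cf}\ge\tfrac12K(s^2)\ge\tfrac14M_2e^{2s^2}\ge C^{-1}e^{2s^2/3}f_{\rm data}\ge c\,f_{\rm data}^{\,1+\epsilon}.$$

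The limiting correlation is $(\nu f_{\rm data}+\rho^2)/(\nu f_{\rm cf}+\rho^2)$, which therefore vanishes as $f_{\rm cf}\to\infty$.

*The logistic boundary.* By (13), it suffices to show that $s\to\infty$. Suppose $s$ is bounded along a subsequence. Then $\mu$ is bounded too.

We have $\chi\ge12\kappa$, since $3\kappa=-\mathbb E\psi'\le\chi/4$. Also $\chi$ is bounded above: $|\psi(A,u)|\to\infty$ locally uniformly in $u$ as $\chi\to\infty$, whereas $\mathbb E\psi^2=3\kappa s^2$ is bounded. A limit point then solves (1), with $s,\chi>0$, at $3\kappa=\kappa_{\rm MLE}(\gamma)$. This contradicts [18, Theorem 2.7].

*The least squares boundary.* Fix $\lambda>0$. By (4), the parameters stay in a compact set with $\chi$ bounded away from zero. Hence $f_{\rm data}$ is bounded, and $s^2=\mathbb E\psi^2/(3\kappa)$ is bounded away from zero.

Put $\bar x=\mathbb E[x\mid Z,A]$. Cauchy–Schwarz gives $C_0^2\le3\kappa s^2\,\mathbb E\bar x^2$. Therefore

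$$\tfrac12\theta^2s^2+2\theta C_0\ge-2C_0^2/s^2\ge-\mathbb E\bar x^2 .$$

So $D\ge\mathbb Ex^2-\mathbb E\bar x^2=M_2e^{s^2}(e^{s^2}-1)$ is bounded away from zero, and $f_{\rm cf}\to\infty$. ∎

### 5.5. Proof of Corollary 3.4

The treated-arm weights of full-sample regression adjustment form the unique vector $W$ in the column space of $\mathrm{diag}(A)\tilde X$ with $\tilde X^\top(1-W)=0$.

Repeat Steps 1 and 3 of Proposition 4.2 with the single function $h=1-\varphi_*-2AR$. Its mean derivative in $R$ is $-1$, and its contraction factor is $\sqrt{2\kappa}$. For $W^t=1-h^t$, relation (9) gives $(1-2\kappa)W^t\approx\varphi_*+2A(Hu^t-\kappa)$, which lies in the required column space.

The limiting weight is thus $\varphi_*+2AR$. Its second moment $f$ satisfies $f=f_*+2\operatorname{Var}R$ and $\operatorname{Var}R=\kappa(f-1)$, so $f=f_{\rm LS}$. The variance formula follows as in (7).

Since $q>0$, (13) gives $K(q)>f_*$. As $\lambda\to\infty$, (4) gives $\mu,s\to0$, and then (3) gives $K(q)\to f_*$. ∎

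### 5.6. Proof of Theorem 3.5

By the approximation in Section 5.1, we may take $w$ as in Proposition 4.2. Let bars denote averages over the $B$ given partitions. By (7), the limit law is normal with variance $\nu\,\mathbb E\bar{\mathsf W}^2+\rho^2$.

The function $\pi\mapsto(1/3+\pi)K(Q(\pi))$ is convex, because both factors are nonnegative, nondecreasing and convex. The nine overlaps $\pi_{aa'}$ have mean $1/9$. Jensen's inequality in (11) therefore gives $\mathbb E[\mathsf P\mathsf P']\ge K(q)$ for every pair of partitions. Since $\mathbb E\mathsf P^2=K(q)+\Delta$,

$$\mathbb E\bar{\mathsf P}^2\ge K(q)+\Delta/B .$$

Now adjoin $B'$ independent uniform partitions, and mark their averages with primes. Section 5.1 gives

$$\mathbb E(\bar{\mathsf W}-\bar{\mathsf W}')^2=\mathbb E\bar{\mathsf W}^2-f_{\rm data}+\frac{f_{\rm cf}-f_{\rm data}}{B'},\qquad \mathbb E(\bar{\mathsf P}-\bar{\mathsf P}')^2=\mathbb E\bar{\mathsf P}^2-K(q)+\frac{\Delta}{B'}.$$

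Every $\mathsf P$ is orthogonal to every $\mathsf O$, so the first quantity is at least the second. Letting $B'\to\infty$ gives $\mathbb E\bar{\mathsf W}^2\ge f_{\rm data}+\Delta/B$. ∎

## 6. Discussion

In proportional dimension, the partition is a first-order source of error. It dominates whenever the inflation is large enough, and repeated cross-fitting removes it without new data.

This also affects standard errors. The mean-aggregation rule of [2] adds the spread across seeds to the single-run variance. Even with a consistent single-run variance estimate, this gives $\sigma^2_{\rm data}+2\sigma^2_{\rm seed}$ for large $B$, while the correct value is $\sigma^2_{\rm data}$. In the example of Section 3.1, the resulting intervals would be about three times too wide.

Our results assume Gaussian covariates and a correct linear outcome model, as in [1]. For a diverging number of seeds we treat the median only, since the mean would also require control of rare partitions with extreme weights. Theorem 3.5 gives the optimal order in $B$, but leaves open whether independent partitions attain the optimal constant.
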